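# Exact Restricted Isometry Thresholds for Scaled-Gradient Hard Thresholding Pursuit with Step Size at Most 5/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled-gradient hard thresholding pursuit (SGHTP) keeps the $q$ largest gradient entries and multiplies the others by $\gamma\in(0,1]$. We determine how far its restricted isometry guarantee can be improved for step sizes $\lambda\le5/4$. For $\lambda=1$, $\gamma\le5/8$ and $q\le2k/5$, the exact threshold on $\delta_{3k}$ for recovering all $k$-sparse signals from every starting point is
$$\Big(1+\sqrt{\tfrac{2k-3q}{2k-2q}}\Big)^{-1}.$$
For every $\gamma$ and every $\lambda\le5/4$, we also find the best condition that is uniform in $k$ and $q$. It is sharp even from the zero start. Under these conditions, recovery is stable under noise, and noiseless relative accuracy $\epsilon$ takes $O(k/q+\log(1/\epsilon))$ iterations. We locate the isometry constant above which the term $k/q$ is unavoidable.

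**Index Terms.** Compressed sensing, hard thresholding pursuit, lower bounds, restricted isometry property, scaled gradient.

## I. Introduction

Recovering a $k$-sparse vector from measurements $y=Ax+\eta$, with $A\in\mathbb R^{m\times n}$, leads to the problem
$$\min_z\ \|y-Az\|_2^2\quad\text{s.t.}\quad\|z\|_0\le k .$$
Iterative hard thresholding (IHT) [2] and hard thresholding pursuit (HTP) [3] are standard methods for it. They succeed when $\delta_{3k}<\varphi^{-1}$ [4] and $\delta_{3k}<1/\sqrt3$ [3], respectively, where $\varphi=(\sqrt5+1)/2$. Conditions on $\delta_{2k}$ appear in [5].

Meng and Zhao [1], building on partial gradient methods [6], proposed attenuating all but the $q$ largest gradient entries by a factor $\gamma$. They proved that the resulting pursuit method, SGHTP, converges for suitable step sizes if
$$\delta_{3k}<\frac{(1+\gamma)\varphi^{-1}-(1-\gamma)}{2+(1+\gamma)\varphi^{-1}} .\tag{1}$$
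This bound never exceeds $0.382$, is empty for $\gamma\le\sqrt5-2$, and does not involve $q$. It leaves open how much the attenuation really costs, and how much of that cost a larger $q$ recovers.

The closest earlier analysis concerns the limit $\gamma=0$. This is orthogonal matching pursuit with $q$ replacements, OMPR($q$), of Jain, Tewari and Dhillon [7]. They obtained $O((k/q)\log(1/\epsilon))$ iterations when $\lambda(1+\delta_{2q})<1$ and $\lambda(1-\delta_{2k})>1/2$. These conditions force $\lambda<1$ and $\delta_{2k}<1/2$. They also become stricter as $q$ grows, which [7] suggested might be an artifact. Axiotis and Sviridenko [8] gave upper and lower bounds of matching order for OMPR with relaxed sparsity. We know of no published exact threshold for OMPR($q$) or SGHTP.

Our results are expressed through two increasing functions,
$$\theta(t)=\Big(1+\sqrt{\tfrac{2-3t}{2-2t}}\Big)^{-1}\ \ (0\le t\le\tfrac12),\qquad \psi(t)=\frac{2t}{1+\sqrt{1+4t^2}}\ \ (t>0).$$
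Here $\theta(0)=1/2$, $\theta(2/5)=3-\sqrt6$ and $\theta(1/2)=2-\sqrt2$. The number $\psi(t)$ is the root in $(0,1)$ of $\delta/(1-\delta^2)=t$. For $0<\lambda\le5/4$ we prove the following.

i) If $q\le2k/5$ and $\gamma\lambda\le5/8$, the exact threshold over all starting points is $\min\{\theta(q/k),\psi(\lambda)\}$. The same holds for OMPR($q$). At unit step, the threshold therefore *increases* with $q$ in this range.

ii) For every $\gamma$, the best threshold uniform in $k$ and $q$ is
$$\bar\delta(\gamma,\lambda)=\min\big\{\psi(\lambda),\ 2-\sqrt2,\ \max\{\tfrac12,\psi(\gamma\lambda)\}\big\}.\tag{2}$$

iii) Below these thresholds, SGHTP is stable under noise and converges at a dimension-free linear rate after a delay of $O(k/q)$ iterations. The delay disappears below $\psi(\gamma\lambda)$ and is necessary above it.

The positive results rest on a potential that combines the residual, used in [7], with the energy of the missed signal entries, used in [3]. Its weights are matched to an explicit cycle of period two. The additive iteration bound uses a grouping of entries by scale, an idea from [9]; see also [10]. Spurious fixed points at small step sizes are a known obstruction [11], and Lemma 7 i) is an elementary instance of it.

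## II. Algorithms

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\mathbf 1_\Lambda$ for the indicator vector of $\Lambda$. The vector $v_\Lambda$ agrees with $v$ on $\Lambda$ and vanishes on the complement $\overline\Lambda$. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude.

### A. The SGHTP iteration

Fix $k,q\ge1$, $\gamma\in(0,1]$ and $\lambda>0$. Given $x^{(p)}$, let $g^{(p)}=A^\top(y-Ax^{(p)})$, and let $\Omega^p$ index $q$ entries of $g^{(p)}$ of largest magnitude. The diagonal matrix $Z^{(p)}$ has entries $1$ on $\Omega^p$ and $\gamma$ elsewhere. SGHTP [1] sets
$$u^{(p)}=x^{(p)}+\lambda Z^{(p)}g^{(p)},\qquad T^{p+1}=\operatorname{supp}\mathcal H_k(u^{(p)}),$$
$$x^{(p+1)}=\arg\min\{\|y-Az\|:\operatorname{supp}z\subseteq T^{p+1}\}.$$
A *run* is any sequence produced in this way from a $k$-sparse $x^{(0)}$, with ties broken arbitrarily.

### B. Recovery thresholds

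**Definition 1.** The restricted isometry constant $\delta_s$ [12] is the least $\delta\ge0$ with $\big|\|Az\|^2-\|z\|^2\big|\le\delta\|z\|^2$ for all $s$-sparse $z$.

The threshold $\delta^*(k,q,\gamma,\lambda)$ is the supremum of the $\delta\in[0,1]$ with the following property: for every $A$ with $\delta_{3k}<\delta$ and every $k$-sparse $x$, every run with $y=Ax$ converges to $x$. The threshold $\delta_0^*\ge\delta^*$ is defined in the same way using only runs with $x^{(0)}=0$.

## III. Theoretical Analysis

We use one standard result.

**Lemma 2** ([13]). If $|U\cup\operatorname{supp}h|\le s$, then $\|((A^\top A-I)h)_U\|\le\delta_s\|h\|$. If $|U|\le s$, then $\|(A^\top e)_U\|\le\sqrt{1+\delta_s}\,\|e\|$.

### A. Recovery guarantees for SGHTP

Throughout this subsection, assume
$$\delta_{3k}\le\delta'<\delta<1,\qquad \frac{\delta}{1-\delta^2}\le\lambda\le\frac2{1+\delta},\tag{3}$$
together with one of the following conditions:

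- **(a)** $\delta\le\min\{\psi(\gamma\lambda),\,2-\sqrt2\}$. In this case put $\kappa=1$.
- **(b)** $\delta\le\theta(\min\{q/k,\,2/5\})$. In this case put $\kappa=\max\{3/2,\,k/q-1\}$.

Define
$$R=\frac\delta{1-\delta},\qquad\alpha=\frac R{R+2},\qquad\tau=\kappa-\frac R2,\qquad\bar\nu=\frac\kappa{R^2}+\frac12 .$$
Either condition gives
$$\kappa R^2\le\kappa+R^2/2 .\tag{4}$$
Hence $R\le\sqrt2$, $\alpha<1/2$, $\tau\ge\kappa/4$ and $\kappa\le\bar\nu$. The step-size condition in (3) reads $R\le\lambda(1+\delta)\le2$.

We may assume that $|T^p|=k$ for all $p\ge1$. To arrange this, replace $A$ by $\operatorname{diag}(A,I_k)$ and $y$ by $(y,0)$, and complete each $T^p$ with new indices. The isometry constants do not change, and the iterates and gradients vanish on the new indices. The set $T^{p+1}$ then indexes $k$ largest entries of $u^{(p)}$.

Fix $p\ge1$ and abbreviate
$$T=T^p,\quad T'=T^{p+1},\quad z=x^{(p)},\quad g=g^{(p)},\quad u=u^{(p)},\quad v=\frac g{1+\delta}.$$
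The normal equations give $g_T=0$. The leaving set $L=T\setminus T'$ and the joining set $J=T'\setminus T$ have a common size $\ell$. Put
$$\xi=\min_{i\in T'}|u_i|,\qquad G=\max_{j\notin T\cup T'}|v_j|,$$
where an empty maximum is $0$.

**Lemma 3.**

i) $|z_i|\le\xi$ on $L$, and $|z_i|\ge\xi$ on $T\cap T'$.

ii) $|v_j|\ge\max\{G,\xi/2\}$ on $J$.

iii) If (a) holds or $\ell<q$, then $RG\le\xi$.

*Proof.* Part i) holds because $u=z$ on $T$.

Off $T$, the inequality $|g_{j'}|>|g_j|$ implies $|u_{j'}|>|u_j|$. Hence $|v_j|\ge G$ on $J$. Also $\xi\le|u_j|\le\lambda(1+\delta)|v_j|\le2|v_j|$ on $J$, which proves ii).

We always have $\gamma\lambda(1+\delta)G\le\xi$, and (a) gives $\gamma\lambda(1+\delta)\ge R$. Now let $\ell<q$ and $G>0$. Some index of $\Omega^p\setminus(T\cup T')$ attains $G$. Indeed, if a maximizer lies outside $\Omega^p$, then any $j\in\Omega^p\setminus J$ has $|v_j|\ge G>0$, so it also lies outside $T$. Thus $RG\le\lambda(1+\delta)G\le\xi$. ∎

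Let $w$ be any $k$-sparse vector, and define the potential
$$V_p=\alpha\|w_{\overline{T^p}}\|^2+\frac\tau{1+\delta}\|y-Ax^{(p)}\|^2 .$$
Choose a $k$-set $\Lambda$ with $\operatorname{supp}w\subseteq\Lambda\subseteq T\cup\operatorname{supp}w$. Then
$$s:=|\operatorname{supp}(w)\setminus T|=|\Lambda\setminus T|=|T\setminus\Lambda| .$$
With $h=w-z$ and $U=\Lambda\cup T\cup J$, set
$$E=\frac{\delta^2\|h\|^2-\|(g-h)_U\|^2}{1-\delta^2}.$$

**Lemma 4.** There is a number $\nu$ with $\frac{\kappa}{2(1+s/q)}\le\nu\le\bar\nu$ such that
$$V_{p+1}\le V_p-\nu E .$$
Under (a), one can take $\nu\ge\kappa$.

*Proof.* Expanding $E$ separately on $T$, $\Lambda\setminus T$ and $J\setminus\Lambda$ gives
$$\begin{aligned}E={}&R^2\|v_{\Lambda\setminus T}\|^2-\|(w-(1+R)v)_{\Lambda\setminus T}\|^2\\&-\|z_{T\setminus\Lambda}\|^2-\|(w-z)_{T\cap\Lambda}\|^2-(1+2R)\|v_{J\setminus\Lambda}\|^2 .\end{aligned}\tag{5}$$
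The vector $z-z_L+v_J$ is supported in $T'$. Using it as a competitor in the least-squares step, in the manner of [7], we get
$$\|y-Ax^{(p+1)}\|^2\le\|y-Az\|^2+(1+\delta)(\|z_L\|^2-\|v_J\|^2).$$
Consequently,
$$V_{p+1}-V_p\le\alpha\|w_{L\cap\Lambda}\|^2-\alpha\|w_{J\cap\Lambda}\|^2+\tau(\|z_L\|^2-\|v_J\|^2).\tag{6}$$

For $\nu\ge1/2$, put $\nu_1=\min\{\nu,1\}$ and
$$a=\frac{(1+R)^2}{1/\alpha+1/\nu_1},\qquad b=\frac1{1/\alpha-1/\nu_1}.$$
Maximizing over $w_i$ shows that
$$\alpha w_i^2-\nu(w_i-z_i)^2\le bz_i^2,\qquad-\alpha w_i^2-\nu(w_i-(1+R)v_i)^2\le-av_i^2 .$$
Add $\nu$ times (5) to (6), and apply these bounds on $L\cap\Lambda$ and $J\cap\Lambda$, respectively. This gives $V_{p+1}-V_p+\nu E\le X+Y$, where
$$X=\tau\|z_L\|^2+b\|z_{L\cap\Lambda}\|^2-\nu\|z_{T\setminus\Lambda}\|^2,$$
$$Y=\nu R^2\|v_{\Lambda\setminus T}\|^2-(\tau+a)\|v_{J\cap\Lambda}\|^2-D\|v_{J\setminus\Lambda}\|^2,$$
and $D=\tau+\nu(1+2R)\ge\nu R^2$. It remains to choose $\nu$ so that $X+Y\le0$.

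For $\nu\ge1$ we have $a=R(1+R)/2$ and $b=R/2$. By (4),
$$\tau+b=\kappa,\qquad\tau+a=\kappa+R^2/2=\bar\nu R^2\ge\kappa R^2\qquad(\nu\ge1).\tag{7}$$
Let $n_L=|L\cap\Lambda|$ and $n_J=|J\cap\Lambda|$. Then $s+n_L\le k$ and
$$|(T\cap T')\setminus\Lambda|=s-\ell+n_L,\qquad|\Lambda\setminus(T\cup T')|=s-n_J,\qquad|J\setminus\Lambda|=\ell-n_J .$$
For $\kappa\le\nu\le\bar\nu$, Lemma 3 i) and (7) therefore yield
$$X\le\kappa(\ell-s)\xi^2,\qquad Y\le\nu R^2(s-n_J)G^2-D\|v_{J\setminus\Lambda}\|^2.\tag{8}$$

*Case 1: $\ell\ge s$.* Take $\nu=\bar\nu$. Direct expansion and (4) give
$$R^2(D-4\kappa)=(1+R)\big(\kappa+R^2/2-\kappa R^2\big)+\kappa R(R-1)^2\ge0 .$$
Using Lemma 3 ii), bound the magnitudes of $s-n_J$ entries of $v_{J\setminus\Lambda}$ below by $G$, and those of the other $\ell-s$ by $\xi/2$. Then $Y\le-\kappa(\ell-s)\xi^2$, so $X+Y\le0$.

*Case 2: $\ell<s$ and $RG\le\xi$.* Take $\nu=\kappa$. By (8) and Lemma 3 ii),
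$$X+Y\le\kappa(s-\ell)(R^2G^2-\xi^2)\le0 .$$

By Lemma 3 iii), these two cases settle (a). They leave only (b) with $q\le\ell<s$. Put $\sigma=s/\ell>1$. The set $L$ carries the $\ell$ smallest entries of $z$ on $T$, and $J$ carries the $\ell$ largest entries of $v$ off $T$. Comparing averages gives
$$\|z_{T\setminus\Lambda}\|^2\ge\sigma\|z_L\|^2,\qquad\|v_{\Lambda\setminus T}\|^2\le\sigma\|v_J\|^2 .$$
Moreover, $a\le R(1+R)/2\le(1+2R)/2$, so $D\ge\tau+a$. Thus, for every $\nu\ge1/2$,
$$X\le(\tau+b-\nu\sigma)\|z_L\|^2,\qquad Y\le(\nu\sigma R^2-\tau-a)\|v_J\|^2.\tag{9}$$

*Case 3: $\sigma\le\kappa$.* Take $\nu=\kappa/\sigma\in[1,\kappa]$. By (7), both bounds in (9) are nonpositive. Also $\nu\ge\kappa q/s$.

*Case 4: $\sigma>\kappa$.* Here $\kappa q/s<1$, so every $\nu\in[1/2,1]$ lies in the required range. Put $\iota=n_L/\ell$. Then $\sigma+\iota\le k/q\le\kappa+1$. If $R<1/2$, then $\sigma R^2\le\kappa$, and $\nu=1$ works by (7) and (9).

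Suppose that $R\ge1/2$. Since $\kappa\ge3/2$, inequality (4) gives $R^2\le3/2\le\kappa$. The function $(1+t)(\kappa-t/4)$ equals $\kappa$ at $t=0$ and is at least $\kappa+1$ at $t=1$. Choose $t\in(0,1]$ and $\nu$ with
$$\sigma=(1+t)(\kappa-t/4),\qquad\nu=\frac1{1+t}.$$
Then
$$a=\frac{R(1+R)^2}{2+2R+Rt}\ge\frac{R(1+R)}2-\frac{R^2t}4,\qquad b=\frac R{2-Rt},$$
where the inequality is the tangent bound at $t=0$. Hence $\tau+a\ge R^2(\kappa-t/4)=\nu\sigma R^2$, and $Y\le0$.

For $X$, Lemma 3 i) gives
$$X\le\ell\xi^2\big[(\tau+b)\iota+\max\{\tau-\nu,0\}(1-\iota)-\nu(\sigma-1+\iota)\big].$$
The bracket equals $\max\{X_1,X_2\}$, where
$$X_1=b\iota-\frac R2+\frac t4,\qquad X_2=(\tau+b)\iota-\nu(\sigma-1+\iota).$$
Because $\kappa\ge3/2$,
$$\iota\le\kappa+1-\sigma\le1-\frac{5t}4+\frac{t^2}4=(1-t)\Big(1-\frac t4\Big).\tag{10}$$
The inequality $X_1\le0$ is equivalent to $\iota\le1-\frac t2(R+R^{-1})+\frac{t^2}4$. This follows from (10), since $R+R^{-1}\le5/2$.

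The quantity $X_2$ is affine in $\iota$ and negative at $\iota=0$. It therefore suffices to check $\iota=\kappa+1-\sigma$. From $R^2\le\kappa$ and $R\le5/4$,
$$\tau+b=\kappa+\frac{R^2t}{4-2Rt}\le\kappa\,\frac{8-3t}{8-5t}.$$
At this endpoint, (10) gives
$$X_2\le\frac\kappa{1+t}\left[\frac{(8-5t+\frac34t^2)(1-t^2)}{8-5t}-1\right]\le0,$$
because $8-5t\ge3/4$. Thus $X\le0$. ∎

For $y=Ax+\eta$, let $x_S$ be a best $k$-term approximation of $x$, and let $\eta'=y-Ax_S$.

**Theorem 5.** Assume (3) and either (a) or (b). Put $K=0$ under (a) and $K=k/q$ under (b). There are $C>0$ and $\rho\in(0,1)$, depending only on $\delta'$ and $\delta$, such that every run satisfies
$$\|x^{(p)}-x_S\|\le C\rho^{\max\{p-CK,\,0\}}\|x_S\|+C\|\eta'\|\qquad(p\ge1).$$

*Proof.* All constants below are positive and depend only on $\delta'$ and $\delta$. Let $w$ be $k$-sparse, $e=y-Aw$ and $F_p=V_p/\kappa$.

Since $g-h=(A^\top A-I)h+A^\top e$ and $|U|\le3k$, Lemma 2 gives $\|(g-h)_U\|\le\delta'\|h\|+\sqrt2\|e\|$. Hence $E\ge c_1\|h\|^2-C_1\|e\|^2$. From $y-Az=Ah+e$ and $\kappa/4\le\tau\le\kappa$, we also have
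$$F_p\le3\|h\|^2+2\|e\|^2,\qquad\|h\|^2\le C_2(F_p+\|e\|^2).\tag{11}$$
Thus $E\ge c_2(F_p-B)$ with $B=C_3\|e\|^2$. By taking $c_1$ small, we may assume $c_2(R^{-2}+1)\le1$. Lemma 4 then gives
$$F_{p+1}-B\le(1-c_2\nu/\kappa)(F_p-B),$$
with a factor in $[0,1)$.

Suppose that $|\operatorname{supp}(w)\setminus T^p|\le\bar s$ for all $p\ge p'\ge1$. Iterating the recursion for $\max\{F_p-B,0\}$ and using (11), we obtain, with $C_0\ge1$,
$$\|x^{(p'+t)}-w\|\le C_0\exp\Big(-\frac{c_0t}{1+\bar s/q}\Big)\|x^{(p')}-w\|+C_0\|y-Aw\|\qquad(t\ge0).\tag{12}$$
Under (a), the term $\bar s/q$ can be omitted.

The inequality $\|y-Ax^{(1)}\|\le\|y\|$ gives $\|x^{(1)}-x_S\|\le C_4(\|x_S\|+\|\eta'\|)$. Taking $w=x_S$ and $p'=1$ in (12) now proves the theorem under (a). Under (b), it shows that
$$\|x^{(p)}-x_S\|\le\varepsilon_0:=C_5(\|x_S\|+\|\eta'\|)\qquad(p\ge p_0:=1).$$

Assume $\varepsilon_0>0$, and put $\varepsilon_r=2^{-r}\varepsilon_0$ and $\beta=1/(16C_0)$. List the nonzero entries of $x_S$ by increasing magnitude, and let $\pi_i$ be the norm of the first $i$ of them. Define
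$$s_r=\#\{i:\beta\varepsilon_r<\pi_i\le2\varepsilon_r\}.$$
Each $i$ is counted at most $1+\log_2(2/\beta)$ times, so $\sum_rs_r\le C_6k$.

Suppose that $\|x^{(p)}-x_S\|\le\varepsilon_r$ for all $p\ge p_r$, and that $\|\eta'\|\le\beta\varepsilon_r$. Obtain $w$ from $x_S$ by deleting the entries with $\pi_i\le\beta\varepsilon_r$. Then $\|w-x_S\|\le\beta\varepsilon_r$ and $\|y-Aw\|\le3\beta\varepsilon_r$.

If $T^p$ misses $s$ nonzero entries of $w$ for some $p\ge p_r$, their joint norm is at most $\varepsilon_r$. The $s$ smallest nonzero entries of $w$ then have $\pi_i\le(1+\beta)\varepsilon_r$, so $s\le s_r$. By (12),
$$\|x^{(p_r+t)}-x_S\|\le2C_0\varepsilon_r\exp\Big(-\frac{c_0t}{1+s_r/q}\Big)+\frac{\varepsilon_r}4 .$$
We may therefore take $p_{r+1}\le p_r+C_7(1+s_r/q)$. Summing over the scales, we find for every $r\ge0$ that
$$\|x^{(p)}-x_S\|\le\max\{\varepsilon_r,\|\eta'\|/\beta\}\qquad\text{whenever }p\ge1+C_8(r+k/q).$$
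Together with the bound $\varepsilon_0$ for all $p\ge1$, this proves the theorem. ∎

### B. Counterexamples for SGHTP

In this subsection, $\lambda>0$ and $\delta\in(0,1)$ are arbitrary, $R=\delta/(1-\delta)$, and $y=Ax$. An *instance of level $\delta$* is a $k$-sparse $x$ together with a matrix satisfying $\|A^\top A-I\|\le\delta$. Its isometry constants of all orders are at most $\delta$. We specify $M=A^\top A$ and take $A=M^{1/2}$.

None of the examples depends on tie-breaking. Each can be made underdetermined by taking a direct sum with a wide matrix of small $\delta_{3k}$, on whose columns the signal is zero.

In the first example, two groups of $q$ correct indices keep replacing each other. The absent group always occupies $\Omega^p$, so the other missing indices only ever receive the attenuated step.

**Lemma 6.** Let $q\le k/2$ and $\lambda(1+\delta)>1$, and suppose that
$$\frac q2R^2+(k-2q)\min\Big\{R,\frac{\delta}{\gamma\lambda(1-\delta^2)}\Big\}^2>k-q .\tag{13}$$
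Then some instance of level $\delta$ has a run of period two.

*Proof.* Partition $2k-q$ indices into sets $P_1,P_2,P,Q$ of sizes $q$, $q$, $k-2q$ and $k-q$. By (13), there is $\omega\in(0,1)$ with $\gamma\lambda(1+\delta)\omega<1$ such that
$$\bar v=\tfrac12\mathbf 1_{P_1\cup P_2}+\omega\mathbf 1_P\qquad\text{satisfies}\qquad\zeta:=\frac{R\|\bar v\|}{\sqrt{k-q}}>1 .$$
Let $d=\frac12(\mathbf 1_{P_1}-\mathbf 1_{P_2})$. Normalize the mutually orthogonal vectors $\bar v$, $\mathbf 1_Q$ and $d$ to obtain $e_1$, $e_2$ and $e_3$. Set
$$M=I+\delta(e_1e_2^\top+e_2e_1^\top+e_3e_3^\top),$$
$$x=(1+R/2)\mathbf 1_{P_1\cup P_2}+(1+R)\omega\mathbf 1_P,\qquad z^i=\mathbf 1_{P_i}+\zeta\mathbf 1_Q\quad(i=1,2).$$
Then $\|M-I\|=\delta$, and
$$x-\frac{z^1+z^2}2=\frac{\|\bar v\|}{1-\delta}(e_1-\delta e_2).$$
The matrix $M$ maps this vector to $(1+\delta)\bar v$, and $Md=(1+\delta)d$. Therefore
$$M(x-z^1)=(1+\delta)(\bar v-d)=(1+\delta)(\mathbf 1_{P_2}+\omega\mathbf 1_P).$$
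This vanishes on $P_1\cup Q$, so $z^1$ is the least-squares solution on that set. By symmetry, $z^2$ is the least-squares solution on $P_2\cup Q$.

At $z^1$ we have $\Omega=P_2$ and
$$u=\mathbf 1_{P_1}+\zeta\mathbf 1_Q+\lambda(1+\delta)\mathbf 1_{P_2}+\gamma\lambda(1+\delta)\omega\mathbf 1_P .$$
Exactly the $k$ entries on $P_2\cup Q$ exceed $1$. The next iterate is $z^2$, and by symmetry the one after it is $z^1$. ∎

**Lemma 7.** In each case below, some instance of level $\delta$ has a run that starts at the least-squares solution on a $k$-set and behaves as stated.

i) If $\delta>\psi(\lambda)$, the run is constant and differs from $x$.

ii) If $\delta>1/\lambda$ and $k,q\ge2$, the run has period two.

iii) If $\delta>\psi(\gamma\lambda)$, then $\|x^{(p)}-x\|^2\ge k-pq$ for all $p\ge0$. Here $\|x\|=\sqrt k$ and $\|Mx\|_\infty=1$.

*Proof.* Let $M$ be the direct sum of $k$ blocks $\begin{pmatrix}1&d_i\\d_i&1\end{pmatrix}$ with $0<d_i\le\delta$, and let $x$ equal $(x_i,0)$ on block $i$. On that block, the least-squares solution $z$ on a set $T$ and the vector $g=M(x-z)$ are as follows.

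| Indices of the block in $T$ | $z$ | $g$ |
|---|---|---|
| first, or both | $(x_i,0)$ | $(0,0)$ |
| second only | $(0,d_ix_i)$ | $((1-d_i^2)x_i,0)$ |
| neither | $(0,0)$ | $(x_i,d_ix_i)$ |

i) Take $d_i=\delta$ and $x_i=1$, and let $T$ consist of the second indices. No index joins, since $\lambda(1-\delta^2)<\delta$.

ii) Take $d_i=\delta$, $x_1=x_2=1$, and $x_i=2$ for $i\ge3$. Let $T$ contain block 1 and the first indices of the blocks $i\ge3$. Then $u$ equals $(1,0)$ on block 1 and $(\lambda,\lambda\delta)$ on block 2. These two blocks replace each other at every step.

iii) Take $x_i=1$ and $\psi(\gamma\lambda)<d_1<\dots<d_k=\delta$. Let $T_r$ contain the first indices of the blocks $i\le r$ and the second indices of the others. Start from $T_0$.

At $T_r$, the nonzero entries of $u$ outside $T_r$ decrease strictly with the block number. For $i>r+q$, they are at most $\gamma\lambda(1-d_1^2)<d_1$, so they cannot join. The smallest entries inside $T_r$ are $d_{r+1}<d_{r+2}<\cdots$. The next support is therefore $T_{r+\ell}$ with $0\le\ell\le q$. After $p$ steps, at least $k-pq$ unit entries of $x$ are still missed. ∎

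One additional nonzero entry transfers any of these examples to the zero start.

**Lemma 8.** Let $(A,x)$ be an instance of level $\delta$, let $|T|=k$, and let $0<\varepsilon<1$. There is a $(k+1)$-sparse instance $(\tilde A,\tilde x)$ of level $\delta+2\varepsilon$, with $\tilde x=(\tilde x_0,x)$, that has the following property. For every run from zero with sparsity $k+1$, the last $n$ coordinates of the iterates $p\ge1$ form a run for $(A,x)$ starting at the least-squares solution on $T$. Moreover,
$$\|\tilde x\|\le C(\delta,\varepsilon,\lambda)\big(\|x\|+\sqrt k\,\|Mx\|_\infty\big).$$

*Proof.* With $f=\varepsilon\mathbf 1_T/\sqrt k$ and $H>0$, put
$$\tilde A=\begin{pmatrix}1&f^\top\\0&A\end{pmatrix},\qquad\tilde x=(H-f^\top x,\ x).$$
Then $\|\tilde A^\top\tilde A-I\|\le\delta+\varepsilon+\varepsilon^2$ and $\tilde A^\top\tilde A\tilde x=(H,\,Hf+Mx)$. The scaling preserves strict order of magnitudes. If $\varepsilon H>2\sqrt k\|Mx\|_\infty$, the first support is therefore $\{0\}\cup T$.

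On any set $\{0\}\cup T'$, the least-squares solution is $(H-f^\top z,z)$, where $z$ is the original least-squares solution on $T'$. The corresponding vector $\tilde g$ is $(0,g)$, with $g=M(x-z)$. Both $\|z\|$ and $\|g\|$ are at most $C(\delta)\|x\|$. If $H$ also exceeds a suitable multiple of $\|x\|$, index $0$ never leaves, and the other coordinates follow the original iteration. ∎

### C. Exact thresholds

**Theorem 9.** Let $\gamma\in(0,1]$.

i) If $0<\lambda\le5/4$, $\gamma\lambda\le5/8$ and $q\le2k/5$, then
$$\delta^*=\min\{\theta(q/k),\psi(\lambda)\},\qquad\delta^*\le\delta_0^*\le\min\{\theta(q/(k-1)),\psi(\lambda)\}.$$

ii) If $0<\lambda\le5/4$, then $\inf_{k,q}\delta^*=\inf_{k,q}\delta_0^*=\bar\delta(\gamma,\lambda)$, with $\bar\delta$ as in (2).

iii) If $\gamma\le1/3$ and $2\le q\le2k/5$, then $\sup_{\lambda>0}\delta^*=\theta(q/k)$, and $\lambda=1$ attains the supremum.

*Proof.* We first show that, for any $\lambda>0$ and $q\le k/2$, with $\theta=\theta(q/k)$,
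$$\gamma\lambda(1+\theta)\le1\quad\Longrightarrow\quad\delta^*\le\min\{\theta,\psi(\lambda)\}.\tag{14}$$
Lemma 7 i) gives $\delta^*\le\psi(\lambda)$. Suppose that $\psi(\lambda)>\theta$. Since $\theta\ge1/2=\psi(2/3)$, we have $\lambda>2/3$, and so $\lambda(1+\delta)>1$ for every $\delta>\theta$. The two sides of (13) are equal at $\delta=\theta$, and the left side increases strictly with $\delta$. Lemma 6 now proves (14).

For the lower bounds, note that $\lambda\le5/4$ and $\delta\le2-\sqrt2$ imply $\lambda(1+\delta)<2$. Thus the step-size condition in (3) holds whenever, in addition, $\delta\le\psi(\lambda)$.

i) Theorem 5 under (b) gives $\delta^*\ge\min\{\theta(q/k),\psi(\lambda)\}$. Since $\frac58(3-\sqrt2)<1$, (14) gives the reverse inequality. We also have $2q\le k-1$. Applying Lemma 8 to the examples behind (14) at sparsity $k-1$, with $\varepsilon$ arbitrarily small, gives the bound on $\delta_0^*$.

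ii) If $\bar\delta\le1/2$, then $\delta=\bar\delta$ satisfies (b) for all $k$ and $q$. Otherwise it satisfies (a). Hence $\delta^*\ge\bar\delta$.

Conversely, let $\bar\delta<\delta<1$. If $\bar\delta=\psi(\lambda)$, use Lemma 7 i). Otherwise $\psi(\lambda)>\bar\delta\ge1/2$, so $\lambda(1+\delta)>1$, and there are two possibilities.

- If $\bar\delta=2-\sqrt2$, then $R^2>2$, and (13) holds for $k=2q$.
- If $\bar\delta=\max\{1/2,\psi(\gamma\lambda)\}$, then the minimum in (13) exceeds $1$, and (13) holds for large $k/q$.

Lemma 6 gives a failing run in both. Lemma 8 transfers each of these failures to the zero start.

iii) Part i) gives $\delta^*=\theta$ at $\lambda=1$, since $\psi(1)=\varphi^{-1}>\theta$. If $\lambda\ge1/\theta$, Lemma 7 ii) gives $\delta^*\le\theta$. If $\lambda<1/\theta$, then $\gamma\lambda(1+\theta)\le(1+\theta)/(3\theta)\le1$, and (14) applies. ∎

The next result shows that the delay in Theorem 5 has the right order.

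**Theorem 10.** Let $\lambda>0$, $\gamma\in(0,1]$ and $\psi(\gamma\lambda)<\delta<1$. There is $c=c(\delta,\gamma,\lambda)>0$ with the following property. For all $k>q\ge1$, there are a matrix with $\delta_{3k}\le\delta$ and a $k$-sparse $x\ne0$ such that the noiseless run from zero satisfies
$$\|x^{(p)}-x\|\ge c\|x\|\qquad\text{for all }p\le\frac k{2q}.$$
Consequently, for $\lambda\le5/4$, the exact threshold for a noiseless bound $C\rho^p\|x\|$, with $C$ and $\rho<1$ independent of $k$, $q$ and the instance, is $\min\{\psi(\gamma\lambda),2-\sqrt2\}$.

*Proof.* Fix $\varepsilon>0$ with $\delta-2\varepsilon>\psi(\gamma\lambda)$. Apply Lemma 7 iii) at sparsity $k-1$ and level $\delta-2\varepsilon$, and then Lemma 8. The resulting signal has norm at most $C\sqrt k$. For $1\le p\le k/(2q)$, the squared error is at least $k-1-(p-1)q\ge k/2$. This proves the first claim and excludes a uniform rate above $\psi(\gamma\lambda)$.

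Theorem 9 ii) excludes a uniform rate above $2-\sqrt2$. Theorem 5 under (a) supplies one below both values. ∎

*Remark.* OMPR($q$) [7] keeps a $k$-set $T$ and chooses $T'$ as $k$ largest entries of $z+\lambda g$ among $T$ and the $q$ largest gradient entries outside $T$. It satisfies Lemma 3 i) and ii), and it satisfies iii) when $\ell<q$. These are the only properties of the selection used under (b). Lemmas 6 and 7 i) also apply, with the minimum in (13) read as $R$.

Thus, for $q\le2k/5$ and $\lambda\le5/4$, the exact threshold of OMPR($q$) over all initial supports is also $\min\{\theta(q/k),\psi(\lambda)\}$. Below it, $O(k/q+\log(1/\epsilon))$ iterations suffice. Since $|U|\le2k+q$, one may use $\delta_{2k+q}$ in place of $\delta_{3k}$. For $q=\lambda=1$, the threshold is $\frac12+\frac1{16k}+O(k^{-2})$. The conditions of [7] involve constants of lower order, so they are not contained in ours.

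## IV. Numerical Comparison

The table evaluates the formulas above. All three columns are bounds on $\delta_{3k}$ that are uniform in $k$ and $q$.

| $\gamma$ | Condition (1), tuned $\lambda$ | Exact for a dimension-free rate, $\lambda=1$ | Exact for recovery, $\lambda=1$ |
|---|---|---|---|
| 0.2 | none | 0.193 | 0.500 |
| 0.3 | 0.037 | 0.277 | 0.500 |
| 0.5 | 0.146 | 0.414 | 0.500 |
| 0.8 | 0.293 | 0.554 | 0.554 |
| 1 | 0.382 | 0.586 | 0.586 |

The ECG experiment in [1] uses $\lambda=1$, $\gamma=0.3$ and $q=k/2$. This step size lies outside the interval of the SGHTP theorem in [1], even when $\delta_{3k}=0$. For these parameters, Theorem 5 and (14) give
$$0.550<3-\sqrt6\le\delta^*\le2-\sqrt2<0.586 .$$

## V. Summary

For $\lambda\le5/4$, condition (1) can be replaced by $\delta_{3k}<\bar\delta(\gamma,\lambda)$, and by no larger bound that is uniform in $k$ and $q$. At unit step, attenuation lowers this uniform threshold to $1/2$ and no further. Above $\psi(\gamma\lambda)$, it also causes a worst-case delay of order $k/q$.

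For $q\le2k/5$ and $\gamma\lambda\le5/8$, we obtained the exact threshold over all starting points for each pair $(k,q)$. The zero-start threshold is determined up to replacing $k$ by $k-1$. Outside this range, our bounds for an individual pair need not coincide. The variant of [1] without the pursuit step is not treated here.

## References

[1] N. Meng and Y.-B. Zhao, "Scaled-gradient hard thresholding algorithms for sparse signal recovery," arXiv:2610.41302, 2026.

[2] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[3] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, 2011.

[4] Y.-B. Zhao and Z.-Q. Luo, "Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms," arXiv:2007.01451.

[5] L.-J. Xie, "Improved RIC bounds in terms of $\delta_{2s}$ for hard thresholding-based algorithms," *IEEE Signal Process. Lett.*, 2023.

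[6] N. Meng, Y.-B. Zhao, and M. Kočvara, "Partial gradient optimal thresholding algorithms for a class of sparse optimization problems," arXiv:2107.04319.

[7] P. Jain, A. Tewari, and I. S. Dhillon, "Orthogonal matching pursuit with replacement," in *Proc. NIPS*, 2011; arXiv:1106.2774.

[8] K. Axiotis and M. Sviridenko, "Sparse convex optimization via adaptively regularized hard thresholding," arXiv:2006.14571.

[9] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[10] J.-L. Bouchot, S. Foucart, and P. Hitczenko, "Hard thresholding pursuit algorithms: Number of iterations," *Appl. Comput. Harmon. Anal.*, vol. 41, 2016.

[11] C. Cartis and A. Thompson, "A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing," arXiv:1309.5406.

[12] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

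[13] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
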